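\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\II}{\mathbb{I}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}^*_{\bot}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\tleq}{\trianglelefteqslant}
\newcommand{\wid}{\mathbin{\triangledown}}
\newcommand{\iwid}{\mathbin{\overline{\triangledown}}}
\newcommand{\deltaeq}{\;\stackrel{\triangle}{=}\;}

\begin{document}

\title{A Short Proof of the Precision and Lattice Theorems\\
for Difference-Bound Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorems on Min\'e's
abstract domain of Difference-Bound Matrices. The precision theorem says that
the matrix widening, run on a sequence of closed matrices, is at least as
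precise as the interval widening run on the projections of that sequence. The
lattice theorem says that closed matrices, with a least element added, form a
lattice, which over the integers or the reals is complete and comes with a
Galois insertion.

Both rest on the exactness of the shortest-path bounds of a satisfiable
matrix. We obtain it from one formula: shift any solution, then clamp it between
a negated column and a row of the closure. The same formula covers finite and
infinite bounds, endpoints and interior values, and integers, rationals and
reals. We also show by an example that the precision theorem does not extend to
two analyses of a program run independently.
\end{abstract}

\section{Introduction}

A static analyzer that tracks invariants $(x-y\leq c)$ and $(\pm x\leq c)$ can
store their constants in a \emph{Difference-Bound Matrix (DBM)}. Min\'e's
PADO-II paper \cite{mine} turned these matrices into an abstract domain. Its two
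main results are that the DBM widening is at least as precise as the interval
widening on corresponding arguments \cite[Thm.~8]{mine}, and that closed DBMs
with a least element form a lattice, complete over $\mathbb{Z}$ and $\mathbb{R}$
\cite[Thm.~14]{mine}.

The two results share one difficulty. Adding constraints along a path clearly
gives a valid bound, but one has to show that no better bound holds, and this
means constructing solutions. The purpose of this paper is to construct all the
required solutions in a single step.

\subsubsection{Previous and Related Work.}
No proofs are printed in \cite{mine}; they are deferred to a Master's thesis,
which we have not consulted. The exactness of shortest-path bounds is classical,
however, and we know of three ways to prove it.

The first extends a partial solution by induction on the variables, checking at
each step that the lower and upper bounds on the next variable are compatible.
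It is used in Dechter, Meiri and Pearl's 1991 paper \cite{dmp}. (Min\'e's SAS'02
paper \cite[Thm.~6]{graph} extends the exactness result to other kinds of
constraints.) The second adds edges that force a difference to take the desired
value, examines the cycles through these edges, and appeals to the theorem that
a system without negative cycles has a solution (see Schrijver's book
\cite[Thm.~8.2]{schrijver}).

The third is the shortest, and it is the one we build on: take a row or a column
of the distance matrix as the solution. It appears in \cite{dmp} and in Joswig
and Loho's 2016 paper \cite[Lemma~2]{jl}, which refers to
\cite[Thm.~8.3]{schrijver}. This vector is a point only when its entries are all
finite, and it reaches only an endpoint of the range of a difference. In the
theorems of \cite{mine}, entries may be infinite. The argument then needs a
second stage, for instance adding edges of sufficiently large weight, or forming
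a min-plus combination of all the rows (see Butkovi\v{c}'s book \cite{butkovic})
with sufficiently large coefficients.

The other idea we borrow is that solutions of difference constraints are stable
under shifts, $\min$ and $\max$ (see Murota's book \cite[Ch.~5]{murota}), and so
under medians. The use of such majority operations in constraint solving is
developed in Jeavons, Cohen and Cooper's 1998 paper \cite{jcc}; for the median
itself, see Bodirsky and Mamino's 2018 paper \cite{bm}.

\subsubsection{Our Contribution.}
The theorems below are known, as are the two ideas just mentioned. What we add
is to combine them: we take the median of a row, a negated column, and \emph{the
solution whose existence the theorems already assume}. The result is always
finite, and shifting the assumed solution makes it reach every value in the
range. There is no induction on variables, no modified graph, no existence
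theorem for solutions, no large constant to choose, and no separate case for
unbounded differences or for integers. For endpoints of finite matrices we gain
nothing over the row argument; the saving is that the general statement no longer
needs a second stage.

Section 2 fixes the notation and Section 3 gives the construction. Section 4
deduces the precision theorem and explains its scope. Section 5 deduces the
lattice theorem. None of the proofs relies on a cited result.

\section{Difference-Bound Matrices}

Throughout, $\II$ is $\mathbb{Z}$, $\mathbb{Q}$ or $\mathbb{R}$, and $[a,b]$
stands for $\{t\in\II\mid a\leq t\leq b\}$, where $a=-\infty$ and $b=+\infty$
are allowed. The program variables are $v_2,\ldots,v_n$, and an extra variable
$v_1$ plays the role of zero.

\subsubsection{Matrices and Domains.}
A \emph{DBM} is an $n\times n$ matrix $\mm$ over $\II\cup\{+\infty\}$. We write
$\tleq$, $\wedge$ and $\vee$ for the entry-wise order, minimum and maximum. The
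space of program states is identified with $E\deltaeq\{p\in\II^n\mid p_1=0\}$,
and we set:
$$
\DD(\mm)\deltaeq\{p\in\II^n\mid \forall k,l,\ p_l\leq p_k+\mm_{kl}\},
\qquad
\DD^0(\mm)\deltaeq\DD(\mm)\cap E\enspace.
$$
To \emph{shift} a point is to add one constant to all its coordinates. Shifts
preserve $\DD(\mm)$, so a difference $p_j-p_i$ takes the same values on
$\DD(\mm)$ as on $\DD^0(\mm)$. We call $\mm$ \emph{satisfiable} when these two
sets are non-empty. The \emph{projection} of $\mm$ on $v_i$ is
$\pi_i(\mm)\deltaeq\{p_i\mid p\in\DD^0(\mm)\}$.

\subsubsection{Paths and Closure.}
A \emph{path} from $i$ to $j$ is a sequence of indices
$\langle i=i_1,\ldots,i_N=j\rangle$ with $N\geq1$. Its \emph{weight} is
$\sum_{r<N}\mm_{i_ri_{r+1}}$. Let $\mm$ be satisfiable. For every $p\in\DD(\mm)$,
summing the constraints along the path shows that its weight is at least
$p_j-p_i$. In particular, cycles have non-negative weight and removing them never
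makes a path heavier. So there is a least weight $\mm^*_{ij}\in\II\cup\{+\infty\}$
among paths from $i$ to $j$. The matrix $\mm^*$ is the \emph{closure} of $\mm$,
and a DBM is \emph{closed} when it is satisfiable and equal to its closure.

The bound $p_j-p_i\leq\mm^*_{ij}$, together with the paths that have no edge or
one edge, gives:
\begin{equation}\label{basic}
\mm^*_{ii}=0,\qquad \mm^*\tleq\mm,\qquad \DD(\mm^*)=\DD(\mm)\enspace.
\end{equation}
Attaching the edge $\langle k,l\rangle$ at the end or at the start of a path
gives:
\begin{equation}\label{edge}
\mm^*_{il}\leq\mm^*_{ik}+\mm_{kl},\qquad
\mm^*_{ki}\leq\mm_{kl}+\mm^*_{li}\enspace.
\end{equation}

\section{Closure, Projection and Inclusion}

\subsubsection{Clamping.}
The next proof contains the only construction of the paper.

\begin{theorem}\label{range}
If $\mm$ is satisfiable then, for all $i$ and $j$:
$$\{p_j-p_i\mid p\in\DD(\mm)\}=[-\mm^*_{ji},\,\mm^*_{ij}]\enspace.$$
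\end{theorem}

\begin{proof}
The inclusion $\subseteq$ holds because $\DD(\mm)=\DD(\mm^*)$. Conversely, let
$t$ lie in the interval. Take any $p\in\DD(\mm)$, shifted so that $p_j=t$, and
clamp each coordinate:
$$
q_k\deltaeq\max(a_k,\min(p_k,b_k)),
\qquad\mbox{where } a_k\deltaeq-\mm^*_{ki},\quad b_k\deltaeq\mm^*_{ik}\enspace.
$$
Each $q_k$ is in $\II$, since $a_k<+\infty$ and $b_k>-\infty$. We have $q_i=0$
since $a_i=b_i=0$, and $q_j=t$ since $a_j\leq t\leq b_j$. For every finite entry
$c=\mm_{kl}$ we have $p_l\leq p_k+c$ and, by (\ref{edge}), $a_l\leq a_k+c$ and
$b_l\leq b_k+c$. Hence:
$$
q_l\leq\max(a_k+c,\min(p_k+c,b_k+c))=q_k+c\enspace.
$$
So $q\in\DD(\mm)$ and $q_j-q_i=t$.\qed
\end{proof}

As an illustration, take the constraints $(v_2\leq1)$ and $(v_4-v_3\leq-1)$, and
look for a solution with $v_2=1$. The first row of the closure is
$b=(0,1,+\infty,+\infty)$. It is not a point, and replacing both infinite entries
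by one large number violates the second constraint. Instead, we shift the solution
$(0,0,0,-1)$ to $p=(1,1,1,0)$ and clamp it between
$a=(0,-\infty,-\infty,-\infty)$ and $b$. This gives the solution $q=(0,1,1,0)$.

\subsubsection{Saturation and Normal Form.}
Theorems 2, 3 and 4 of \cite{mine} can now be read off.

\begin{theorem}\label{closure}
Let $\mm$ be satisfiable and let $\nn$ be any DBM.
\begin{enumerate}
\item Every finite $\mm^*_{ij}$ equals $p_j-p_i$ for some $p\in\DD^0(\mm)$.
\item $\pi_i(\mm)=[-\mm^*_{i1},\mm^*_{1i}]$.
\item $\DD^0(\mm)\subseteq\DD^0(\nn)\iff\mm^*\tleq\nn$.
\item $\mm^*$ is the $\tleq$-least DBM with domain $\DD^0(\mm)$. If $\nn$ is
satisfiable, then $\DD^0(\mm)=\DD^0(\nn)\iff\mm^*=\nn^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
By shifting, Theorem \ref{range} also holds with $\DD^0$ in place of $\DD$. Items
1 and 2 are special cases of this. The inclusion in item 3 says that each
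$\nn_{ij}$ is an upper bound of the non-empty interval
$[-\mm^*_{ji},\mm^*_{ij}]$, that is, $\mm^*_{ij}\leq\nn_{ij}$. Item 4 follows
from item 3 and (\ref{basic}).\qed
\end{proof}

\section{Widening and Precision}

\subsubsection{Widening.}
The interval widening $\iwid$ of Cousot and Cousot's ISOP'76 paper \cite{interv}
and the DBM widening $\wid$ of \cite{mine} apply the same rule to each bound. For
$u,u'\in\II\cup\{+\infty\}$, put:
$$
w(u,u')\deltaeq
\begin{cases} u&\mbox{if }u'\leq u,\\ +\infty&\mbox{otherwise}\enspace.\end{cases}
$$
The two operators are then:
$$
(\mm\wid\nn)_{ij}\deltaeq w(\mm_{ij},\nn_{ij}),\qquad
[-l,u]\iwid[-l',u']\deltaeq[-w(l,l'),w(u,u')]\enspace.
$$
Here is the precision theorem \cite[Thm.~8]{mine}. Satisfiability is implicit in
the original statement, where it is needed for the closures to be defined.

\begin{theorem}\label{precision}
Let $\mm,\nn_0,\nn_1,\ldots$ be satisfiable DBMs and let $v_i$ be a program
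variable. Define:
$$
\left\{\begin{array}{lcl}
\xx_0&\deltaeq&\mm^*,\\
\xx_{k+1}&\deltaeq&\xx_k\wid\nn_k^*,
\end{array}\right.
\qquad\qquad
\left\{\begin{array}{lcl}
J_0&\deltaeq&\pi_i(\mm),\\
J_{k+1}&\deltaeq&J_k\iwid\pi_i(\nn_k)\enspace.
\end{array}\right.
$$
Then $\pi_i(\xx_k)\subseteq J_k$ for every $k$.
\end{theorem}

\begin{proof}
For a DBM $\xx$, let $\beta(\xx)\deltaeq[-\xx_{i1},\xx_{1i}]$ be the interval
that it explicitly imposes on $v_i$, so that $\pi_i(\xx)\subseteq\beta(\xx)$. It
is enough to show that $J_k=\beta(\xx_k)$. For $k=0$ this is Theorem
\ref{closure}.2. If it holds for $k$, the same theorem and the definitions of the
widenings give:
$$
J_{k+1}=\beta(\xx_k)\iwid\beta(\nn_k^*)=\beta(\xx_k\wid\nn_k^*)
=\beta(\xx_{k+1})\enspace,
$$
which completes the induction.\qed
\end{proof}

The exactness of the closure cannot be avoided here, because the statement of
Theorem \ref{precision} implies it for the bounds on $v_i$. Suppose that
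$v_i\leq c$ holds on $\DD^0(\nn_0)$, and let $\mm$ consist of that constraint
alone. Then $J_1=[-\infty,c]$, so $\xx_1$ must retain the constraint, which
forces $(\nn_0^*)_{1i}\leq c$.

\subsubsection{Comparison with Interval Analysis.}
In Theorem \ref{precision}, both widenings are fed from the same matrices.
Section 4 of \cite{mine} goes on to argue informally that a whole DBM analysis is
always at least as precise as the corresponding interval analysis. We do not
prove that broader claim, since it is false for analyses run independently. The
reason is the well-known fact that widening is not monotone, which is discussed
in Monniaux's 2022 survey \cite[\S3.1]{monniaux}. Consider the following program,
started with $v_2\in[0,1]$, where ``?'' is a nondeterministic test:
$$
v_3\leftarrow v_2;\quad \mathbf{assume}\ v_3\leq0;\quad
\mathbf{while}\ ?\ \mathbf{do}\ (\mathbf{if}\ ?\ \mathbf{then}\ v_2\leftarrow1)
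\enspace.
$$
Interval analysis enters the loop with $(v_2,v_3)\in[0,1]\times\{0\}$, which is
already stable. DBM analysis enters it with the single state $(0,0)$, so $\xx_0$
is the zero matrix. One pass through the loop raises the upper bounds on $v_2$
and $v_2-v_3$ to $1$, and widening discards both. The result describes
$[0,+\infty]\times\{0\}$. It is a fixpoint, as the loop body may do nothing, so
narrowing does not improve it.

\section{Lattice Structure}

\subsubsection{Hulls.}
Let $S\subseteq E$ be non-empty. We call a DBM $\hh$ the \emph{hull} of $S$ if,
for every DBM $\nn$:
\begin{equation}\label{hull}
S\subseteq\DD^0(\nn)\iff\hh\tleq\nn\enspace.
\end{equation}
This is the notion of best abstraction from Cousot and Cousot's POPL'79 paper
\cite{design}. Items 1 and 2 below contain the optimality and closedness of the
union operator \cite[Thm.~6]{mine}.

\begin{theorem}\label{hulls}~
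\begin{enumerate}
\item Every hull is closed.
\item If $\mm$ and $\nn$ are satisfiable, then $\mm^*$ is the hull of
$\DD^0(\mm)$ and $\mm^*\vee\nn^*$ is the hull of $\DD^0(\mm)\cup\DD^0(\nn)$.
\item If $\II$ is $\mathbb{Z}$ or $\mathbb{R}$, every non-empty $S\subseteq E$
has a hull.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Taking $\nn=\hh$ in (\ref{hull}) gives $S\subseteq\DD^0(\hh)$, so $\hh$ is
satisfiable. By (\ref{basic}), $S\subseteq\DD^0(\hh^*)$, and thus
$\hh\tleq\hh^*\tleq\hh$.

2. The first claim is Theorem \ref{closure}.3. It follows that the domain of a
DBM contains the union exactly when that DBM is above both $\mm^*$ and $\nn^*$.

3. Take $\hh_{ij}\deltaeq\sup_{p\in S}(p_j-p_i)$, which exists in
$\II\cup\{+\infty\}$.\qed
\end{proof}

\subsubsection{Closed DBM Lattice.}
Let $\MM$ consist of the closed DBMs and a new element $\bot^*$. The order
$\sqsubseteq^*$ extends $\tleq$ by placing $\bot^*$ below everything. The
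\emph{meaning function} is given by $\gamma(\bot^*)\deltaeq\emptyset$ and
$\gamma(\mm)\deltaeq\DD^0(\mm)$. We write $\top^*$ for the closure of the matrix
whose entries are all $+\infty$. On closed DBMs, define:
$$
\mm\sqcup^*\nn\deltaeq\mm\vee\nn,\qquad
\mm\sqcap^*\nn\deltaeq
\begin{cases}
(\mm\wedge\nn)^*&\mbox{if }\mm\wedge\nn\mbox{ is satisfiable},\\
\bot^*&\mbox{otherwise},
\end{cases}
$$
and let $\bot^*$ be neutral for $\sqcup^*$ and absorbing for $\sqcap^*$. By
Theorem \ref{hulls}, $\top^*$ and the results of both operations lie in $\MM$. We
can now prove the lattice theorem \cite[Thm.~14]{mine}.

\begin{theorem}\label{lattice}~
\begin{enumerate}
\item $(\MM,\sqsubseteq^*,\sqcap^*,\sqcup^*,\bot^*,\top^*)$ is a lattice on which
$\gamma$ is injective.
\item If $\II$ is $\mathbb{Z}$ or $\mathbb{R}$, the lattice is complete and
$\gamma(\bigsqcap^*X)=\bigcap_{\xx\in X}\gamma(\xx)$ for all $X\subseteq\MM$.
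Moreover, $\gamma$ and
$\alpha(S)=\bigsqcap^*\{\nn\in\MM\mid S\subseteq\gamma(\nn)\}$ form a Galois
insertion between $\mathcal{P}(E)$ and $\MM$. That is, $\alpha\circ\gamma$ is the
identity and:
\begin{equation}\label{galois}
S\subseteq\gamma(\nn)\iff\alpha(S)\sqsubseteq^*\nn\enspace.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
1. Only $\bot^*$ has an empty meaning, so Theorem \ref{closure}.3 gives, on all
of $\MM$:
\begin{equation}\label{embed}
\gamma(\mm)\subseteq\gamma(\nn)\iff\mm\sqsubseteq^*\nn\enspace.
\end{equation}
Hence $\gamma$ is injective, and $\top^*$, whose meaning is $E$, is the greatest
element. A point satisfies $\mm\wedge\nn$ exactly when it satisfies $\mm$ and
$\nn$, so $\gamma(\mm\sqcap^*\nn)=\gamma(\mm)\cap\gamma(\nn)$. By (\ref{embed}),
$\sqcap^*$ is the greatest lower bound. Finally, $\sqcup^*$ is the least upper
bound because it is the entry-wise maximum.

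2. We define $\alpha(S)$ to be the hull of $S$, or $\bot^*$ if $S$ is empty, and
recover the stated formula at the end. Property (\ref{galois}) follows from
(\ref{hull}). Comparing it with (\ref{embed}) gives $\alpha(\gamma(\mm))=\mm$.

Given $X\subseteq\MM$, let $S=\bigcap_{\xx\in X}\gamma(\xx)$, with $S=E$ if $X$
is empty. By (\ref{galois}), $S\subseteq\gamma(\alpha(S))$ and $\alpha(S)$ is
below every element of $X$. The latter gives $\gamma(\alpha(S))\subseteq S$. So
$\gamma(\alpha(S))=S$ and, by (\ref{embed}), $\alpha(S)$ is the greatest lower
bound of $X$. Thus all meets exist, which makes the lattice complete, and
$\gamma$ preserves them. Lastly, for any $S$, (\ref{galois}) says that
$\alpha(S)$ is the least element of $\{\nn\in\MM\mid S\subseteq\gamma(\nn)\}$,
hence its meet.\qed
\end{proof}

\section{Conclusion}

Clamping a shifted solution shows that, for a satisfiable DBM over $\mathbb{Z}$,
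$\mathbb{Q}$ or $\mathbb{R}$, each difference ranges over exactly the interval
given by the closure. The check uses only the extension of a path by one edge,
and the fact that $\min$ and $\max$ are monotone and commute with shifts.
Min\'e's normal form, his comparison of the two widenings on corresponding
sequences, and his lattice of closed DBMs (complete over $\mathbb{Z}$ and
$\mathbb{R}$) then follow under their original hypotheses.

\end{document}
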